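# A leave-one-out proof of the risk guarantee for incremental scenario optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In scenario optimization a decision is computed from a sample of constraints, and its "risk" is the probability that it violates a further constraint. Garatti and Campi proposed to enlarge the sample in stages and to stop once the number of support constraints is small enough. For convex programs with independent and identically distributed scenarios, under existence, uniqueness and non-degeneracy assumptions, they gave sample sizes for which the returned solution has risk at most ε with confidence 1−β. Their proof rests on the variational bound of the wait-and-judge theory. This paper proves the same theorem, with the same assumptions and sample sizes, by leaving out one scenario. Symmetry and independence give a one-step recursion for the probability of a wrong certificate, and summing its consequences gives the sizing rule. No earlier bound on the risk is used.**

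## I. Introduction

A scenario program has the form

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to: } x\in\mathcal X_{\delta_i},\quad i=1,\dots,N, \tag{1}$$

where the function $c$ and the sets $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ are convex. The scenarios $\delta_1,\delta_2,\dots$ are drawn independently from a probability $\mathbb P$ that the user does not know. We write $\Pr$ for the law of the whole sequence and $x_N^*$ for the solution of (1). As is customary, all events and functions that appear are taken to be measurable.

*Definition 1 (risk):* For $x\in\mathcal X$, the *risk* is $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$. □

The classical results [6], [7] control $V(x_N^*)$ through the dimension $d$. The wait-and-judge theory [8] uses instead the observed number $s_N^*$ of support constraints, which can be much smaller. On this basis Garatti and Campi [9] introduced an incremental algorithm, developed further in [11], that solves (1) with $N_0,N_1,\dots$ scenarios and stops at the first $j$ for which $s_{N_j}^*\le j$. The main theorem of [9] gives values of $N_j$ that make the risk of the output at most $\epsilon$ with confidence $1-\beta$.

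The proof in [9] invokes Theorem 1 of [8], which bounds the probability of error by the value of a variational problem and is itself obtained by dualizing a generalized moment problem. A polynomial is then shown to be feasible for the variational problem, by induction on the order of its derivatives.

Later work offers other ways to bound the probability of error at a single stage. The polynomial bound was extended to degenerate and non-convex problems in [10], and Calafiore [4, eq. (17)] evaluated it for a constant risk level. For non-degenerate programs the outcome is

$$\Pr\{s_N^*\le j,\ V(x_N^*)>\epsilon\}\le\min_{j\le m\le N}\frac{\binom Nj}{\binom mj}(1-\epsilon)^{N-m}. \tag{2}$$

Berger [1] had earlier established this expression for algorithms whose compression size is bounded by $j$ in advance. The sharp single-stage bound is a binomial tail [4, Theorem 1], proved through a finite-population theorem and a passage to the limit. Direct comparisons between sample sizes appear in [3], as exact moment identities for each value of the complexity, and in [5, Section 4.3], where the probability of error of a compression rule is shared among smaller samples by means of weights.

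### A. Paper contribution

We give a short, self-contained proof of the theorem of [9]. Let $p_n$ be the probability that $x_n^*$ has risk above $\epsilon$ and can be recovered from at most $j$ scenarios. Leaving out one scenario shows that

$$(n-j)\,p_n\le n\,(1-\epsilon)\,p_{n-1}.$$

The terms $\binom nj(1-\epsilon)^{n-j}$ in the sizing rule of [9] satisfy the same relation with equality. The theorem then follows from one summation and a union bound.

The simplification comes from applying the leave-one-out argument to the error event itself, so that only one sequence of numbers has to be followed at each stage. There is no moment problem, dual polynomial or limit. Nor is it necessary to select a compression rule, to enumerate subsamples, or to split the event according to the value of the complexity.

The theorem and inequality (2), which is recovered along the way, are known; the contribution is the proof. The leave-one-out device is also classical. It gives the sampling lemma of Gärtner and Welzl [12] and the bound on the expected risk in [6]. Its closest form to ours is the identity [4, eq. (8)], which for bounded measurable $f\ge0$ reads

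$$\mathbb E\big[(1-s_n^*/n)f(V(x_n^*))\big]=\mathbb E\big[(1-V(x_{n-1}^*))f(V(x_{n-1}^*))\big].$$

Our recursion is a one-sided variant of this identity, restricted to the event that $j$ scenarios suffice, and the restriction is what allows it to be iterated. The view of superfluous observations as validation data also underlies the analysis of stable compression in [2]. The final union bound is the one in [9].

### B. Structure of the paper

Section II recalls the algorithm and Section III states the theorem. Section IV contains the whole proof. Section V adds some remarks and a numerical example, and Section VI concludes.

## II. Incremental scenario optimization

The setting is that of [9].

*Assumption 1 (existence and uniqueness):* Program (1) has a solution for every $N$ and every sample. Ties are resolved by minimizing fixed convex functions $t_1,t_2,\dots$ in succession, and this leaves a single point $x_N^*$. □

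Thus $x_N^*$ is the *best* feasible point when points are ranked lexicographically by $(c(x),t_1(x),t_2(x),\dots)$. The ranking does not depend on the sample. In particular, reordering the scenarios does not affect the solution.

*Definition 2 (support constraints and complexity):* A constraint of (1) is *of support* if deleting it, and no other, changes the solution. The *complexity* $s_N^*$ is the number of such constraints. □

*Algorithm 1 ([9]):* Given $N_0,\dots,N_d$, do the following for $j=0,1,\dots,d$.

1. Solve (1) with the scenarios $\delta_1,\dots,\delta_{N_j}$ and compute $s_{N_j}^*$.
2. If $s_{N_j}^*\le j$, stop and return $x^*=x_{N_j}^*$. □

The algorithm always returns a solution, because a convex program satisfying Assumption 1 has at most $d$ support constraints [6].¹ This fact plays no other role below.

> ¹ For completeness: the set $K$ of points of $\mathcal X$ strictly better than $x_N^*$ is convex, and $K,\mathcal X_{\delta_1},\dots,\mathcal X_{\delta_N}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of these sets. The subfamily includes $K$, since all the other sets contain $x_N^*$. Hence at most $d$ constraints already exclude every better point, and no other constraint is of support.

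## III. Sizing of $N_0,N_1,\dots,N_d$

Say that a set $S\subseteq\{1,\dots,N\}$ *reproduces* $x_N^*$ if the program that keeps only the constraints indexed by $S$ has solution $x_N^*$.

*Assumption 2 (non-degeneracy):* For every $N$, with probability 1, the set of indices of the support constraints reproduces $x_N^*$. □

Given $\epsilon,\beta\in(0,1)$, let $\bar M_0=1$ and

$$\bar M_j=\min\Big\{N:\ \sum_{\ell=0}^{j-1}\binom N\ell\epsilon^\ell(1-\epsilon)^{N-\ell}\le\beta\Big\},\qquad j=1,\dots,d. \tag{3}$$

The sum equals 1 when $N<j$, so $\bar M_j\ge j$. Put

$$a_j(n)=\binom nj(1-\epsilon)^{n-j},\qquad n\ge j. \tag{4}$$

These numbers are positive and tend to zero as $n\to\infty$, so the minimum in the next statement exists.

*Theorem 1 (Garatti and Campi [9]):* Let $\epsilon,\beta\in(0,1)$, let Assumptions 1 and 2 hold, and run Algorithm 1 with

$$N_j=\min\Big\{N\ge\bar M_j:\ a_j(N)\le\frac{\beta}{(d+1)(\bar M_j+1)}\sum_{m=j}^{\bar M_j}a_j(m)\Big\},\qquad j=0,\dots,d. \tag{5}$$

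Then $\Pr\{V(x^*)>\epsilon\}\le\beta$. □

*Proof:* see Section IV.

In [9] the sizes form an increasing sequence, so that $x^*$ depends on the first $N_d$ scenarios and the probability is written $\mathbb P^{N_d}$. The proof below does not need the sizes to be ordered.

## IV. Proof of Theorem 1

Fix $j\in\{0,\dots,d\}$. For $n\ge j$, define²

$$B_n=\big\{V(x_n^*)>\epsilon,\ \text{and some } S\subseteq\{1,\dots,n\}\text{ with }|S|\le j\text{ reproduces }x_n^*\big\},\qquad p_n=\Pr(B_n).$$

*Step 1: leave out one scenario.* Let $n>j$. For $i=1,\dots,n$, let $B_{n,i}$ be the event that $B_n$ occurs and $S$ can be chosen with $i\notin S$. On $B_n$, at least $n-j$ of these $n$ events occur, and by symmetry they all have the same probability. Hence

$$(n-j)\,p_n\le\sum_{i=1}^n\Pr(B_{n,i})=n\Pr(B_{n,n}). \tag{6}$$

On $B_{n,n}$, the point $x_n^*$ is the best one that satisfies the constraints in some $S\subseteq\{1,\dots,n-1\}$ with $|S|\le j$. It satisfies all of the first $n-1$ constraints, so it is also the best point that satisfies these; that is, $x_{n-1}^*=x_n^*$. It follows that $B_{n-1}$ occurs and that $x_{n-1}^*\in\mathcal X_{\delta_n}$. Since $B_{n-1}$ and $x_{n-1}^*$ are determined by $\delta_1,\dots,\delta_{n-1}$, which are independent of $\delta_n$,

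$$\Pr(B_{n,n})\le\mathbb E\big[\mathbf 1_{B_{n-1}}\,(1-V(x_{n-1}^*))\big]\le(1-\epsilon)\,p_{n-1}. \tag{7}$$

Together, (6) and (7) give

$$p_n\le\frac{n(1-\epsilon)}{n-j}\,p_{n-1}=\frac{a_j(n)}{a_j(n-1)}\,p_{n-1}. \tag{8}$$

*Step 2: sum.* By (8), the ratio $p_n/a_j(n)$ is non-increasing in $n$. Therefore

$$p_N\,a_j(m)\le p_m\,a_j(N)\le a_j(N),\qquad j\le m\le N. \tag{9}$$

Take $N=N_j\ge\bar M_j$ and sum over $m=j,\dots,\bar M_j$. There is at least one term and there are at most $\bar M_j+1$, so (5) yields

$$p_{N_j}\le\frac{(\bar M_j+1)\,a_j(N_j)}{\sum_{m=j}^{\bar M_j}a_j(m)}\le\frac{\beta}{d+1}. \tag{10}$$

*Step 3: add up the stages.* Suppose that the algorithm stops at stage $j$ with $V(x^*)>\epsilon$. There are then at most $j$ support constraints, and by Assumption 2 they reproduce $x_{N_j}^*$, except on a null set. So $B_{N_j}$ occurs. By (10), each of the $d+1$ stages contributes at most $\beta/(d+1)$ to $\Pr\{V(x^*)>\epsilon\}$, and the theorem follows. ■

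> ² Some programs have no solution when $N=0$, as in the example of [9]. The empty set then reproduces nothing, so for $j=0$ all the events $B_n$ are taken to be empty and (10) is trivial. For $j\ge1$ the proof never refers to $x_0^*$.

## V. Remarks and numerical example

The following remarks show that the same recursion also yields some other known facts. They are not needed for Theorem 1.

*Remark 1 (role of the assumptions):* Steps 1 and 2 require of the program only that a unique best feasible point exists for every sample, under a fixed ranking. Keep this requirement, drop convexity and Assumption 2, and let the algorithm stop at stage $j$ only when it has found a reproducing set of size at most $j$. Termination is then no longer guaranteed, but the probability of stopping with a risk above $\epsilon$ is still at most $\beta$.

*Remark 2 (a single term suffices):* Under Assumptions 1 and 2, inequality (9) gives (2). The ratio $a_j(n)/a_j(n-1)$ is at least 1 exactly when $n\le j/\epsilon$, so $a_j$ is largest at $m_j=\lfloor j/\epsilon\rfloor$. Using (9) with $m=m_j$ alone shows that Theorem 1 also holds with the sizes

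$$N_j'=\min\Big\{N\ge m_j:\ a_j(N)\le\frac{\beta}{d+1}\,a_j(m_j)\Big\}. \tag{11}$$

*Remark 3 (a risk level for each complexity):* Retaining the factor $p_m$ in (9) gives the wait-and-judge bound in the form of [10], with the same sharing of $\beta$ among sample sizes as in [5]. Let Assumption 1 hold, and let $\kappa_n$ be the least size of a set that reproduces $x_n^*$. Fix $N\ge1$, put $\epsilon_N=1$, and for $j<N$ choose $\epsilon_j\in(0,1)$ such that

$$\binom Nj(1-\epsilon_j)^{N-j}\le\frac\beta N\sum_{m=j}^{N-1}\binom mj(1-\epsilon_j)^{m-j}.$$

Step 1 applies to $q_{n,j}=\Pr\{\kappa_n=j,\ V(x_n^*)>\epsilon_j\}$ in place of $p_n$. Indeed, if a smallest reproducing set omits $n$, then $x_{n-1}^*=x_n^*$ and hence $\kappa_{n-1}=\kappa_n$. Summing the first inequality in (9) gives $q_{N,j}\le(\beta/N)\sum_{m=j}^{N-1}q_{m,j}$. Since $\sum_{j\le m}q_{m,j}\le1$ for each $m$, a further sum over $j$ gives $\Pr\{V(x_N^*)>\epsilon_{\kappa_N}\}\le\beta$.

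*Example:* Take the values $d=50$, $\epsilon=0.05$ and $\beta=10^{-6}$ used in [9], and consider stage $j=1$, where $a_1(n)=n\,(0.95)^{n-1}$ and $\bar M_1=270$. The threshold in (5) is about $2.894\cdot10^{-8}$. It lies between $a_1(459)\approx2.879\cdot10^{-8}$ and $a_1(458)\approx3.024\cdot10^{-8}$, so $N_1=459$. Rule (5) thus compares $a_1(N)$ with the average $\frac1{271}\sum_{m=1}^{270}a_1(m)\approx1.476$. Rule (11) compares it with the peak value $a_1(20)\approx7.547$ and gives $N_1'=426$.

## VI. Conclusions

The guarantee of [9] has been proved, under its original assumptions, from one observation: a scenario that is not needed to reproduce the solution is a validation test that the solution of the remaining program has passed. This makes $p_n/a_j(n)$ non-increasing, and the sizing rule (5) is an average of the resulting inequalities.
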